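# Rank-One Wasserstein Lipschitz Gradient Oracles for Spectrally Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study stochastic gradients for the matrix problem

$$\min_{B\in\mathbb R^{m\times n}} f(B).$$

Throughout, $2\le r=m\le n$ and $\ell=1+\log r$. The letters $c,C$ denote positive absolute constants. Write $\mathbb P_B$ for the law of an unbiased stochastic gradient at $B$, and $W_p$ for the Wasserstein distance induced by the nuclear norm. Hu [8] considers two kinds of smoothness, one for the objective and one for these laws.

**Assumption 1** (Spectral smoothness, bounded gradient). *There are $L,M>0$ such that, for all $B,B'$,*
$$\|\nabla f(B)-\nabla f(B')\|_{nuc}\le L\|B-B'\|_{op},\qquad \|\nabla f(B)\|_{nuc}\le M.$$

**Assumption 2** (Wasserstein Lipschitz gradient). *For all $B,B'$, $\;W_1(\mathbb P_B,\mathbb P_{B'})\le L_w\|B-B'\|_{op}$.*

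Spectral smoothness is a standard hypothesis for Muon [9, 12], and a gradient bound follows from the light-tail assumption of [8]. Assumption 2 implies spectral smoothness with $L=L_w$. The converse is trivial if a sample may be the full gradient. However, the sample gradients of a linear layer have rank one [8, Appendix E]. This raises a question:

*Does Assumption 2 with rank-one samples restrict the objective more than spectral smoothness does?*

For quadratics, the noncommutative Grothendieck inequality shows that it does not. For general objectives, the best bound we know of is $L_w\le\sqrt r\,L$, obtained by random probing [2]. We prove a nonlinear Grothendieck-type theorem that replaces $\sqrt r$ by logarithms.

- Under Assumption 1, for every $0<\delta\le M$, some unbiased rank-one oracle satisfies Assumption 2 up to an additive $\delta$, with $L_w\le CL\ell\log(2M/\delta)$ (Theorem 4).
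- If the Hessian is also $H$-Lipschitz, no additive term is needed, and $L_w\le CL\ell\log(mn+HM/L^2)$ (Theorem 5).
- Both bounds hold for $W_2$, and even in mean square with a common seed. For $W_2$, a factor $\log r$ is necessary (Theorem 6).
- A rule that sees only the current gradient needs $L_w\ge c\sqrt r\,L$ in the worst case, even with additive error $cM/r$ (Theorem 1).

The upper bounds are existence results in the oracle model of [1], where a stochastic gradient need not be the derivative of a sample loss.

### 1.1 Rank-One Formulation

Let $\mathcal R$ be the set of matrices of rank at most one. For a random matrix, put $\|G\|_{L^2}=(\mathbb E\|G\|_{nuc}^2)^{1/2}$.

**Definition 1** (Rank-one oracle). A rank-one oracle is a jointly measurable map $G(B,\xi)\in\mathcal R$, where the law of the seed $\xi$ does not depend on $B$. It is unbiased if $\mathbb EG(B,\xi)=\nabla f(B)$ for all $B$.

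We usually suppress $\xi$. Sharing the seed gives a coupling, so
$$W_1(\mathbb P_B,\mathbb P_{B'})\le W_2(\mathbb P_B,\mathbb P_{B'})\le\|G(B)-G(B')\|_{L^2}.$$
A Lipschitz bound on the last quantity is the mean-square smoothness used in variance reduction [1]. For $G,G'\in\mathcal R$, the difference has rank at most two, so
$$\|G-G'\|_F\le\|G-G'\|_{nuc}\le\sqrt2\,\|G-G'\|_F.\tag{1}$$

The closest earlier result is linear. The Grothendieck inequality of Pisier and Haagerup (see [11]) writes a Hessian of norm $L$ as $D\mapsto P\,X(D)+Y(D)\,Q$. Here $\|P\|_F,\|Q\|_F\le1$, and $X,Y$ are linear with $\|X(D)\|_F,\|Y(D)\|_F\le CL\|D\|_{op}$. Inserting $gg^\top$ in each product, for a random sign vector $g$, handles quadratics. For other objectives, $P$ and $Q$ depend on the point, and the inequality does not control how they vary.

## 2 Formulation Using Only the Current Gradient

The following is one of the probing estimators of Avron, Kale, Kasiviswanathan and Sindhwani [2].

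**Claim 1.** *Let $\mathrm{Row}(A)=r\,e_ie_i^\top A$, with $i$ uniform on $\{1,\dots,r\}$. This is linear in $A$, has mean $A$, and satisfies $\|\mathrm{Row}(A)\|_{L^2}\le\sqrt r\,\|A\|_{nuc}$.*

*Proof.* We have $\mathbb E[r e_ie_i^\top]=I$ and $\mathbb E\|\mathrm{Row}(A)\|_{nuc}^2=r\|A\|_F^2$. □

Thus $\mathrm{Row}(\nabla f(B))$ gives $L_w\le\sqrt r\,L$. Nonlinear rules, such as sampling from the SVD, cannot improve this order.

**Theorem 1.** *For $\|A\|_{nuc}\le M$, let $\mu_A$ be a law on $\mathcal R$ with mean $A$, depending measurably on $A$. Suppose that $K,\delta\ge0$ and*
$$W_1(\mu_A,\mu_{A'})\le K\|A-A'\|_{nuc}+\delta$$
*for all such $A,A'$. Then $K+r^{3/2}\delta/M\ge c\sqrt r$.*

To apply this to objectives, take distinct $A,A'$ in the ball and put $E=A'-A$. The gradient field
$$B\mapsto A+\mathrm{clip}_{[0,1]}\big(L\langle E,B\rangle/\|E\|_{nuc}^2\big)E$$
satisfies Assumption 1. It takes the values $A$ and $A'$ at two points a distance $\|E\|_{nuc}/L$ apart. Hence a rule $\mathbb P_B=\mu_{\nabla f(B)}$ that serves all these objectives falls under Theorem 1 with $K=L_w/L$.

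## 3 Formulation Using Markov Type

To do better, we use the gradient map as a whole. Only one property of its domain is needed.

**Definition 2** (Ball [3]). A metric space $(X,d)$ has Markov type 2 with constant $\kappa$ if, for every stationary reversible finite Markov chain $(Z_k)$, every map $h$ from its states to $X$, and every $k\ge1$,
$$\mathbb E\,d(h(Z_k),h(Z_0))^2\le\kappa^2k\,\mathbb E\,d(h(Z_1),h(Z_0))^2.$$

**Theorem 2** (Naor–Peres–Schramm–Sheffield [10, Theorem 2.3]; Ball–Carlen–Lieb [4]). *A normed space in which $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2S^2\|y\|^2$ has Markov type 2 with constant $4S$. For $2\le q<\infty$, the Schatten $q$-norm satisfies this inequality with $S=\sqrt{q-1}$.*

The Schatten $2\ell$-norm is within a factor $\sqrt e$ of the operator norm. So the operator norm has $\kappa\le C\sqrt\ell$. Our main result is the following.

**Theorem 3.** *Let $(X,d)$ be separable and have Markov type 2 with constant $\kappa\ge1$. Let $F:X\to\mathbb R^{m\times n}$ be $L$-Lipschitz and bounded by $M$ in the nuclear norm. For every $0<\delta\le M$, there is a uniformly bounded rank-one oracle $G$ on $X$ such that, for all $x,y$,*
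$$\|\mathbb EG(x)-F(x)\|_{nuc}\le\delta,\qquad\|G(x)\|_{L^2}\le CM,$$
$$\|G(x)-G(y)\|_{L^2}\le C\kappa\sqrt\ell\,\log(2M/\delta)\,L\,d(x,y).$$

The proof splits $F$ into pieces $F_0,\dots,F_J$ using the resolvents of a Markov chain, and samples them as below. This gives the three bounds on average over the chain. A separation argument then gives a mixture of samplers that satisfies them at all points and pairs.

**Algorithm 1** Multiscale Rank-One Sampling at $x$

1. Draw $j\in\{0,\dots,J\}$ with probability $w_j$, and draw $g$ uniformly from $\{\pm1\}^r$.
2. Set $A\leftarrow F_j(x)$. If $A=0$, **return** $0$.
3. Set $S\leftarrow(AA^\top+r^{-2}\|A\|_F^2I)^{1/4}$.
4. **Return** $w_j^{-1}Sgg^\top S^{-1}A$.

The combination of duality, resolvents and Markov type comes from Ball's extension theorem [3]. Our estimate for step 4 is a matrix inequality of Stroock–Varopoulos type, comparing the energy of a square root with the dissipation of a convex function.

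Theorem 3 also has a geometric consequence. Ding, Lee and Peres [6] showed that subsets of $L_1$ with Markov type 2 embed into Hilbert space one scale at a time, and they left the Schatten classes open. We obtain a bi-Lipschitz bound for the nuclear norm. It has logarithmic losses, so it does not settle their conjecture.

**Claim 2.** *Let $X$ be a finite subset of $(\mathbb R^{m\times n},\|\cdot\|_{nuc})$ with Markov type 2 constant $\kappa$. Let $\Gamma$ be the ratio of its largest to its smallest nonzero distance. Then $X$ embeds into Hilbert space with distortion at most $C\kappa\sqrt\ell\log(2\Gamma)$.*

*Proof.* Fix $x_0\in X$. Apply Theorem 3 to $F(x)=x-x_0$, with $\delta$ a quarter of the smallest distance. Jensen's inequality gives $\|G(x)-G(y)\|_{L^2}\ge\|x-y\|_{nuc}/2$. By (1), these distances are within a factor $\sqrt2$ of Hilbert distances. □

## 4 Wasserstein Lipschitz Gradients beyond Quadratic Objectives

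**Theorem 4.** *Let $f$ satisfy Assumption 1, and let $0<\delta\le M$. There is an unbiased, uniformly bounded rank-one oracle with $\|G(B)\|_{L^2}\le CM$ and*
$$\|G(B)-G(B')\|_{L^2}\le CL\ell\log(2M/\delta)\,\|B-B'\|_{op}+\delta\qquad\text{for all }B,B'.$$

The ambiguity sets of [8, Section 5] have radius $C_t+L_w\|\mathbf d\|_{op}$, so $\delta$ can be added to $C_t$. One more derivative removes it altogether.

**Assumption 3** (Lipschitz Hessian). *The function $f$ is twice differentiable, and for all $B,B',D$,*
$$\|(\nabla^2f(B)-\nabla^2f(B'))[D]\|_{nuc}\le H\|B-B'\|_{op}\|D\|_{op}.$$

**Theorem 5.** *Under Assumptions 1 and 3, there is an unbiased, uniformly bounded rank-one oracle with $\|G(B)\|_{L^2}\le CM$ and*
$$\|G(B)-G(B')\|_{L^2}\le CL\ell\log\Big(mn+\frac{HM}{L^2}\Big)\|B-B'\|_{op}\qquad\text{for all }B,B'.$$
*In particular, Assumption 2 holds with this constant.*

### 4.1 A Logarithmic Lower Bound for the Second Order Distance

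**Theorem 6.** *For all $2\le m\le n$, some $f$ satisfies Assumptions 1 and 3 with $L=H=C$ and $M=Cr$, and has the following property. For every unbiased rank-one oracle, there are $B,B'$ with*
$$\|B-B'\|_{op}=1,\qquad W_2(\mathbb P_B,\mathbb P_{B'})\ge c\log r.$$

**Remark 1.** When $n$ and $HM/L^2$ are polynomial in $r$, Theorem 5 loses $O(\log^2r)$. Theorem 6 shows that $\Omega(\log r)$ can be forced in this regime for $W_2$. We do not close this gap. We also leave open whether $W_1$ needs any logarithm, and whether Assumption 1 alone gives a polylogarithmic constant with $\delta=0$.

**Remark 2.** Both singular vectors of our samples depend on $B$. This is necessary for the moment bound. Take $f(B)=(1+|B^\top e_1|^2)^{1/2}$, which has $L=M=1$, and suppose that $G=a(B,\xi)h(\xi)^\top$ is unbiased with $|h|=1$. Some unit vector $v$ has $\mathbb E\langle h,v\rangle^2\le1/n$. At $B=e_1v^\top$ we have $\mathbb E[e_1^\top Gv]=1/\sqrt2$, so Cauchy–Schwarz gives $\|G(B)\|_{L^2}\ge\sqrt{n/2}$. The argument for the left vector is the same.

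## A Proof of Theorem 1

Call a factorization $G=uv^\top$ *balanced* if $|u|=|v|$. It is unique up to a common sign, and $|u|^2=\|G\|_F$.

**Lemma 1.** *Any $G,G'\in\mathcal R$ have balanced factorizations with*
$$(\|G\|_F+\|G'\|_F)\big(|u-u'|^2+|v-v'|^2\big)\le4\|G-G'\|_F^2.$$

*Proof.* Choose the signs so that $b=\langle u,u'\rangle+\langle v,v'\rangle\ge0$. Put $s=|u|^2+|u'|^2$. Then $|u-u'|^2+|v-v'|^2=2(s-b)$, and
$$\|G-G'\|_F^2=|u|^4+|u'|^4-2\langle u,u'\rangle\langle v,v'\rangle\ge\tfrac12(s^2-b^2)\ge\tfrac12s(s-b).\qquad\square$$

The averaging below is inspired by the linearization of Lipschitz right inverses in [7]. Restricting inputs and samples to their first $r$ columns, we may assume that $m=n=r$.

Let $\beta(s,t)=\mathrm{sgn}(st)\min(|s|,|t|)$, which is 1-Lipschitz in each variable. For unit vectors $a,b$ and a balanced factorization $G=uv^\top$, define
$$\phi_{a,b}(G)=|u|\,\beta(\langle a,u\rangle,\langle b,v\rangle).$$
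This does not depend on the common sign. By Lemma 1,
$$|\phi_{a,b}(G)-\phi_{a,b}(G')|\le|u|\big(|u-u'|+|v-v'|\big)+|u'||u-u'|\le C\|G-G'\|_{nuc}.$$

Let $a,b$ be independent and uniform on the unit sphere, and put $D=ab^\top$. Then
$$\mathbb E[\phi_{a,b}(G)D]=\gamma G,\qquad\gamma=\mathbb E\big[|a_1b_1|\min(|a_1|,|b_1|)\big]\ge cr^{-3/2}.\tag{2}$$
To check the identity, rotate $u$ and $v$ to positive multiples of $e_1$. All entries except $(1,1)$ then vanish by sign symmetry. The bound on $\gamma$ holds because $|a_1|\ge1/(2\sqrt r)$ with probability at least $c$.

Independently, let $A$ be uniform on the Frobenius sphere of radius $\varrho=M/\sqrt r$, which lies in the nuclear ball. Put $z=\langle A,D\rangle$ and $A'=A-2zD$. Given $a,b$, this reflection preserves the law of $A$ and reverses the sign of $z$. Also $\mathbb Ez^2=\varrho^2/r^2$.

The hypothesis bounds the first moments of the $\mu_A$ uniformly, so Fubini's theorem applies. By (2) and unbiasedness,
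$$\begin{aligned}\gamma\varrho^2&=\mathbb E\Big[z\int\phi_{a,b}\,d\mu_A\Big]=\frac12\,\mathbb E\Big[z\int\phi_{a,b}\,d(\mu_A-\mu_{A'})\Big]\\&\le C\,\mathbb E\big[|z|(2K|z|+\delta)\big]\le C\Big(\frac{K\varrho^2}{r^2}+\frac{\delta\varrho}{r}\Big).\end{aligned}$$
Multiplying by $r^2/\varrho^2$ proves the theorem. □

## B Proof of Theorem 3

### B.1 Sampling One Matrix

Let $\Lambda(A)=Sgg^\top S^{-1}A$, with $S$ and $g$ as in Algorithm 1, and let $\Lambda(0)=0$. The same $g$ is used for all $A$.

**Lemma 2.** *We have $\mathbb E\Lambda(A)=A$, $\;\|\Lambda(A)\|_{nuc}\le2r\|A\|_{nuc}$ and $\|\Lambda(A)\|_{L^2}\le C\|A\|_{nuc}$. Moreover, there is a convex $C^1$ function $\Psi$ with $0\le\Psi(A)\le4\|A\|_{nuc}^2$ such that*
$$\|\Lambda(A)-\Lambda(A')\|_{L^2}^2\le C\ell\,\langle\nabla\Psi(A)-\nabla\Psi(A'),A-A'\rangle.\tag{3}$$

*Proof.* Append columns to $A$ by the linear map
$$Y=\big[\,A,\ \ r^{-1}I_r\otimes\mathrm{vec}(A)^\top\big],\qquad YY^\top=AA^\top+r^{-2}\|A\|_F^2I.$$
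For $A\ne0$, the matrix $Y$ has full row rank. If $s_*$ is its least singular value, then
$$\|Y\|_{nuc}\le2\|A\|_{nuc},\qquad s_*\ge\frac{\|A\|_F}{r}\ge\frac{\|Y\|_{nuc}}{2r^{3/2}}.$$

Let $p=1+1/\ell$, let $N$ be the Schatten $p$-norm of $Y$, and put $\Psi(A)=N^2$. This function is convex, 2-homogeneous and smooth away from zero. It is therefore $C^1$ everywhere. The choice of $p$ gives
$$e^{-1}\|Y\|_{nuc}\le N\le\|Y\|_{nuc},\qquad(s_*/N)^{p-1}\ge e^{-3/2}.\tag{4}$$

Put $T=S^{-1}Y$. Then $\|S\|_F^2=\|T\|_F^2=\|Y\|_{nuc}$, and $\Lambda(A)$ consists of the first $n$ columns of $(Sg)(T^\top g)^\top$. The first three assertions follow from $\mathbb Egg^\top=I$, $|g|^2=r$, Cauchy–Schwarz, and the inequality
$$\mathbb E|Ug|^4\le3\|U\|_F^4\quad\text{for every matrix }U.\tag{5}$$

For (3), move $A\ne0$ along a line, and denote derivatives by dots. Let
$$\mathcal Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$$
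have eigenvalues $\lambda_i$, and express $\dot{\mathcal Y}$ in an orthonormal eigenbasis of $\mathcal Y$. The kernel of $\mathcal Y$ lies in the second block, so $\dot{\mathcal Y}_{ij}=0$ when $\lambda_i=\lambda_j=0$. Omitting these pairs from now on, define
$$m_{ij}=\max(|\lambda_i|,|\lambda_j|)\ge s_*,\qquad Q=\sum_{i,j}\dot{\mathcal Y}_{ij}^2/m_{ij}.$$

By the Daleckii–Krein formula [5, Section V.3], the derivative of $\varphi(\mathcal Y)$ has entries $\varphi[\lambda_i,\lambda_j]\dot{\mathcal Y}_{ij}$, where the brackets denote a divided difference. The formula applies to the powers below: the rank is locally constant, so they can be smoothed near zero without changing their values on the spectrum.

The matrices $S$ and $T$ are blocks of $\varphi(\mathcal Y)$ for $\varphi(\lambda)=|\lambda|^{1/2}$ and $\varphi(\lambda)=\mathrm{sgn}(\lambda)|\lambda|^{1/2}$, respectively. Both functions satisfy $\varphi[\lambda_i,\lambda_j]^2\le2/m_{ij}$. Hence $\|\dot S\|_F^2,\|\dot T\|_F^2\le2Q$. The product rule and (5) give
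$$\mathbb E\|\dot\Lambda\|_F^2\le C\|Y\|_{nuc}\,Q.\tag{6}$$

Next let $\psi(\lambda)=\mathrm{sgn}(\lambda)|\lambda|^{p-1}$. Since $p<2$, we have $\psi[\lambda_i,\lambda_j]\ge(p-1)m_{ij}^{p-2}$. Differentiating $N^p=\frac12\mathrm{tr}|\mathcal Y|^p$ twice,
$$(N^p)''=\frac p2\sum_{i,j}\psi[\lambda_i,\lambda_j]\dot{\mathcal Y}_{ij}^2\ge\frac p2(p-1)s_*^{p-1}Q.$$
Convexity of $s\mapsto s^{2/p}$ and (4) now give
$$\ddot\Psi\ge\frac2pN^{2-p}(N^p)''\ge(p-1)N(s_*/N)^{p-1}Q\ge\frac c\ell\,\|Y\|_{nuc}\,Q.$$
Together with (6), this shows that $\mathbb E\|\dot\Lambda\|_F^2\le C\ell\,\ddot\Psi$.

Integrate along the segment from $A'$ to $A$, and use Jensen's inequality and (1). This proves (3) when the segment avoids zero. Such pairs are dense, and both sides of (3) are continuous. □

### B.2 An Oracle That Works on Average

Suppose that $X$ is finite, with at least two points. Put $J=\lceil\log_2(4M/\delta)\rceil$ and $b=8r(J+1)M$.

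**Lemma 3.** *Let $\pi$ be a strictly positive probability vector on $X$. Let $\nu$ be a symmetric probability vector on ordered pairs of distinct points. There is a rank-one oracle with $\|G\|_{nuc}\le b$ such that*
$$\sum_x\pi_x\|\mathbb EG(x)-F(x)\|_{nuc}^2\le\frac{\delta^2}{16},\qquad\sum_x\pi_x\|G(x)\|_{L^2}^2\le CM^2,$$
$$\sum_{x\ne y}\nu_{xy}\frac{\|G(x)-G(y)\|_{L^2}^2}{L^2d(x,y)^2}\le C\kappa^2\ell(J+1)^2.$$

*Proof.* Put $a_{xy}=\nu_{xy}/(L^2d(x,y)^2)$, and call the last sum $\mathcal E(G)$. For matrix-valued $V$, define
$$\|V\|_\pi^2=\sum_x\pi_x\|V(x)\|_{nuc}^2,\qquad\Delta V(x)=\frac1{\pi_x}\sum_{y\ne x}a_{xy}(V(x)-V(y)).$$
For small $\epsilon>0$, the matrix $P=I-\epsilon\Delta$ is stochastic and reversible with respect to $\pi$. It satisfies $\sum_{x,y}\pi_xP_{xy}L^2d(x,y)^2=\epsilon$. The resolvent
$$R_t=(I+t\Delta)^{-1}=\sum_{k\ge0}\frac{\epsilon}{t+\epsilon}\Big(\frac t{t+\epsilon}\Big)^kP^k$$
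runs this chain for a geometric number of steps with mean $t/\epsilon$. It contracts both $\|\cdot\|_\pi$ and the supremum norm. By Jensen's inequality and Markov type,
$$\|F-R_tF\|_\pi^2\le\sum_{x,y}\pi_xR_t(x,y)L^2d(x,y)^2\le\kappa^2t.\tag{7}$$

If $U=R_tV$, then $\Delta U=(V-U)/t$. Using (3), the symmetry of $a_{xy}$, and then convexity of $\Psi$,
$$\begin{aligned}\mathcal E(\Lambda(U))&\le\frac{C\ell}t\sum_x\pi_x\langle\nabla\Psi(U(x)),V(x)-U(x)\rangle\\&\le\frac{C\ell}t\sum_x\pi_x\big(\Psi(V(x))-\Psi(U(x))\big)\le\frac{C\ell}t\|V\|_\pi^2.\end{aligned}\tag{8}$$

Set $t_j=4^{-j}M^2/\kappa^2$. Define $F_0=R_{t_0}F$ and $F_j=(R_{t_j}-R_{t_{j-1}})F$ for $1\le j\le J$. The identity $R_t-R_{4t}=\frac34R_t(I-R_{4t})$ gives $F_j=R_{t_j}V_j$, where
$$V_0=F,\qquad V_j=\tfrac34(F-R_{t_{j-1}}F).$$
By (7) and (8),
$$\|F_j\|_\pi\le\|V_j\|_\pi\le2^{1-j}M,\qquad\mathcal E(\Lambda(F_j))\le C\kappa^2\ell.$$
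Also $\|F_j(x)\|_{nuc}\le2M$ at every point.

Choose probabilities $w_j\ge\max\{1/(2J+2),\,2^{-j-2}\}$, which is possible because these lower bounds sum to at most one. Let $G=\Lambda(F_j)/w_j$ with probability $w_j$. Lemma 2 gives $\|G\|_{nuc}\le b$. The mean of $G$ is $R_{t_J}F$, so (7) gives $\|\mathbb EG-F\|_\pi\le2^{-J}M\le\delta/4$. Finally,
$$\sum_x\pi_x\|G(x)\|_{L^2}^2\le C\sum_j\frac{4^{-j}M^2}{w_j}\le CM^2,\qquad\mathcal E(G)=\sum_j\frac{\mathcal E(\Lambda(F_j))}{w_j}\le C\kappa^2\ell(J+1)^2.\quad\square$$

### B.3 From Averages to All Pairs

Keep $X$ finite. To each rank-one oracle bounded by $b$, assign a cost vector indexed by points and unordered pairs:
$$z_x=\frac{\|\mathbb EG(x)-F(x)\|_{nuc}^2}{\delta^2}+\frac{\|G(x)\|_{L^2}^2}{C_1M^2},\qquad z_{xy}=\frac{\|G(x)-G(y)\|_{L^2}^2}{C_1\kappa^2\ell(J+1)^2L^2d(x,y)^2}.$$
Here $C_1$ is a large absolute constant.

Let $\alpha$ be a strictly positive probability vector on these indices. Applying Lemma 3 to its two normalized parts gives an oracle with $\langle\alpha,z\rangle\le1/8$. For an arbitrary probability vector $\alpha$, averaging it with the uniform vector gives an oracle with $\langle\alpha,z\rangle\le1/4$.

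Choosing among oracles at random, as part of the seed, gives an oracle whose cost is coordinatewise at most the average cost. So the set $\mathcal Z$ of vectors that dominate some cost vector is convex. Suppose that $\mathcal Z$ misses the open set where all coordinates are below one. Separation then gives a probability vector $\alpha$ with $\langle\alpha,z\rangle\ge1$ on $\mathcal Z$, a contradiction. Hence one oracle has all costs at most one. This proves the theorem for finite $X$.

For general $X$, enumerate a countable dense subset $X_0$. The probability laws on the compact space $\{G\in\mathcal R:\|G\|_{nuc}\le b\}^{X_0}$ form a weakly compact set. Each constraint $z_x\le1$ or $z_{xy}\le1$ is closed, and any finitely many can be met together. So some law meets all of them, and we take it as the law of the seed.

For $x\in X$, let $x_k$ be the first point of $X_0$ within distance $2^{-k}$ of $x$. Define $G(x)=\lim_kG(x_k)$ when the limit exists, and $G(x)=0$ otherwise. This map is jointly measurable and takes values in the closed set $\mathcal R$. For each $x$, the increments are summable in $L^2$, so the limit exists almost surely and in $L^2$. All bounds pass to the limit. □

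## C Proof of Theorem 4

Given two oracles, let $G\oplus G'$ return $2G$ or $2G'$ according to a fair coin in the seed. Its mean is the sum of the two means. Its $L^2$ size and increments are at most $\sqrt2$ times the corresponding sums.

Apply Theorem 3 to $\nabla f$, with $\kappa=C\sqrt\ell$ and tolerance $c\delta$, to obtain $G_0$. Put
$$G=G_0\oplus\Lambda(\nabla f-\mathbb EG_0).$$
This oracle is unbiased and uniformly bounded. If $c$ is small enough, Lemma 2 bounds the second summand by $\delta/4$ in $L^2$ at every point. Both estimates follow. □

## D Proof of Theorem 5

Put
$$\theta=\max\{1,HM/L^2\},\qquad s=\frac{M}{2L\theta\sqrt{rn}},\qquad\delta=\frac{Ls}r.$$
Let $G_0$ be given by Theorem 3 for $\nabla f$ with this tolerance, and let $E=\nabla f-\mathbb EG_0$ be its error. Add an independent standard Gaussian matrix $Z$ to the seed, and set $G_1(B)=G_0(B+sZ)$. This oracle has the same size and Lipschitz bounds as $G_0$. Its error is
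$$\rho(B)=\nabla f(B)-\mathbb EG_1(B)=\mathbb E[\nabla f(B)-\nabla f(B+sZ)]+\mathbb E[E(B+sZ)].$$

Recall that $\mathbb E\|Z\|_{op}\le2\sqrt n$. The first term therefore has nuclear norm at most $2Ls\sqrt n\le M/\sqrt r$. By Assumption 3, its Lipschitz constant is at most $2Hs\sqrt n\le L/\sqrt r$.

The second term has nuclear norm at most $\delta\le M/\sqrt r$. Its derivative in direction $D$ is $s^{-1}\mathbb E[\langle Z,D\rangle E(B+sZ)]$, whose nuclear norm is at most $\delta\|D\|_F/s\le L\|D\|_{op}/\sqrt r$.

By Claim 1, $\mathrm{Row}(\rho)$ has $L^2$ size at most $2M$ and is $2L$-Lipschitz in $L^2$. The oracle $G_1\oplus\mathrm{Row}(\rho)$ is unbiased and uniformly bounded. It satisfies the stated estimates because $M/\delta=2\theta r\sqrt{rn}$. □

## E Proof of Theorem 6

We bound the Fourier coefficients of every closed rank-one curve. We then build an objective whose gradient traces a curve that exceeds this bound by a factor of order $\log r$.

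For a function $w$ on $\mathbb Z_{2r}$, let $\partial w(t)=w(t+1)-w(t)$ and
$$\widehat w(k)=\frac1{2r}\sum_tw(t)e^{-\pi\mathrm ikt/r},\qquad-r<k\le r.$$
Let $\|w\|_2$ be the root mean square over $t$, using the Euclidean or Frobenius norm.

**Lemma 4.** *Every $G:\mathbb Z_{2r}\to\mathcal R$ satisfies $\sum_{i\le r}\sum_{k\ne0}|\widehat{G_{ii}}(k)|\le Cr\|\partial G\|_2$.*

*Proof.* First let $w$ be real-valued. Put $a=\|w\|_2$, $b=r\|\partial w\|_2$ and $s=\sum_{k\ne0}|\widehat w(k)|$. Parseval's identity gives $\sum_kk^2|\widehat w(k)|^2\le b^2$, so $s\le Cb$. Splitting the sum at $|k|=T$ gives $s\le C(a\sqrt T+b/\sqrt T)$ for all $T>0$. Thus $s^2\le Cab$, which is Carlson's inequality. Expanding the convolution,
$$\sum_{k\ne0}|\widehat{w^2}(k)|\le2|\widehat w(0)|s+s^2\le Cr\|w\|_2\|\partial w\|_2.\tag{9}$$

For a balanced factorization $G=uv^\top$, let $w(G)\in\mathbb R^{2r}$ have coordinates $\frac12|u_i\pm v_i|$, $i\le r$. These do not depend on the common sign, and $G_{ii}$ is the difference of their squares. By Lemma 1,
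$$|w(G)|^2\le\|G\|_F,\qquad(\|G\|_F+\|G'\|_F)\,|w(G)-w(G')|^2\le2\|G-G'\|_F^2.$$

For $j\in\mathbb Z$, let $\chi_j(s)=\cos(\frac\pi2(\log_2s-j))$ on $(2^{j-1},2^{j+1})$, and let it be zero elsewhere. Then $\chi_j$ is $C2^{-j}$-Lipschitz, and $\sum_j\chi_j^2=1$ on $(0,\infty)$. The maps $w_j(G)=\chi_j(\|G\|_F)w(G)$ satisfy
$$|w_j(G)|\le C2^{j/2},\qquad|w_j(G)-w_j(G')|\le C2^{-j/2}\|G-G'\|_F.$$
For the second bound, we may assume that $\chi_j(\|G\|_F)\ne0$. The difference is then at most $|\chi_j(\|G\|_F)-\chi_j(\|G'\|_F)|\,|w(G)|+|w(G)-w(G')|$, and each term has the required size.

Let $I_j$ be the set of times $t$ at which $w_j(G(t))$ or $w_j(G(t+1))$ is nonzero. Each time lies in at most four of these sets. Apply (9) to every coordinate of every $w_j\circ G$, and use Cauchy–Schwarz twice:
$$\sum_i\sum_{k\ne0}|\widehat{G_{ii}}(k)|\le Cr\sum_j\|w_j\circ G\|_2\|\partial(w_j\circ G)\|_2\le Cr\sum_j\|1_{I_j}\|_2\|1_{I_j}\partial G\|_2\le Cr\|\partial G\|_2.\quad\square$$

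**Lemma 5.** *Some $f$ satisfies Assumptions 1 and 3 with $L=H=C$ and $M=Cr$, and has $(\nabla f(B_t))_{ii}=1_{\{i<t\}}$ at the points $B_t=te_re_r^\top$, for $t=1,\dots,r$ and $i<r$.*

*Proof.* The function will depend only on $t=B_{rr}$ and $y=(B_{ii})_{i<r}$. Taking the diagonal is a contraction from the operator norm to the supremum norm. It therefore suffices to bound derivatives as multilinear forms for the supremum norm. For $\sigma\ge1$, set
$$k_i=\frac1{r\sigma^2}+\frac1{\sigma(\sigma^2+(t-i)^2)},\qquad\Phi(t,y,\sigma)=\frac1{\sigma^2}+\sum_{i<r}k_iy_i^2.$$
We have $\Phi\ge1$ at $\sigma=1$, $\Phi\to0$ as $\sigma\to\infty$, and $-\sigma\partial_\sigma\Phi\ge\Phi$. So the equation $\Phi=1$ defines a smooth function $\sigma(t,y)\ge1$. At this root,
$$\sum_ik_iy_i^2\le1,\qquad\sum_ik_i\le C\sigma^{-2},\qquad\sum_ik_i|y_i|\le C\sigma^{-1},\tag{10}$$
where the last bound follows from the first two by Cauchy–Schwarz.

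Derivatives of $k_i$ of order $a\le3$ in $(t,\sigma)$ are bounded by $C\sigma^{-a}k_i$. Thus (10) gives $\|D^a\Phi\|\le C\sigma^{-a}$ at the root, in all variables jointly. Since $|\partial_\sigma\Phi|\ge1/\sigma$ there, implicit differentiation yields
$$\|D^a\sigma\|\le C\sigma^{1-a},\qquad a=1,2,3.\tag{11}$$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$h(t,y,\sigma)=\sum_{i<r}y_i\,\vartheta\Big(\frac{t-i}\sigma\Big),\qquad f(B)=h(t,y,\sigma(t,y)).$$
Derivatives of $\vartheta((t-i)/\sigma)$ of order $1\le a\le3$ are bounded by $C\sigma^{-a}$, and they vanish outside $I=\{i:|t-i|\le\sigma\}$. We have $|I|\le3\sigma$. Also $k_i\ge1/(2\sigma^3)$ on $I$, and $k_i\ge1/(r\sigma^2)$ for all $i$. So (10) gives $\sum_{i\in I}|y_i|\le C\sigma^2$ and $\sum_i|y_i|\le Cr\sigma$. Consequently, at the root,
$$\|Dh\|\le Cr,\qquad|\partial_\sigma h|\le C\sigma,\qquad\|D^2h\|\le C,\qquad\|D^3h\|\le C/\sigma.$$
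By the chain rule and (11), $\|Df\|\le Cr$ and
$$\|D^2f\|\le C\|D^2h\|+|\partial_\sigma h|\,\|D^2\sigma\|\le C,$$
$$\|D^3f\|\le C\|D^3h\|+C\|D^2h\|\,\|D^2\sigma\|+|\partial_\sigma h|\,\|D^3\sigma\|\le C.$$
At $y=0$ we have $\sigma=1$ and $\partial f/\partial y_i=\vartheta(t-i)$, as required. □

Take any unbiased rank-one oracle for this $f$, and put $K=\max_{t<r}W_2(\mathbb P_{B_t},\mathbb P_{B_{t+1}})$. We may assume that $K<\infty$. Glue optimal couplings to obtain $G_t\sim\mathbb P_{B_t}$ with $\|G_{t+1}-G_t\|_{L^2}\le K$. The sequence $G_1,\dots,G_r,G_r,\dots,G_1$ is a random curve $G$ on $\mathbb Z_{2r}$ with $\mathbb E\|\partial G\|_2\le K$.

For $i<r$, the mean of $G_{ii}$ is the indicator of an arc of length $2(r-i)$. Hence, for $1\le k<r$,
$$|\mathbb E\widehat{G_{ii}}(k)|=\frac{|\sin(\pi ki/r)|}{2r\sin(\pi k/(2r))}\ge\frac{\sin^2(\pi ki/r)}{\pi k}.$$
Since $\sum_{i<r}\sin^2(\pi ki/r)=r/2$, Jensen's inequality and Lemma 4 give
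$$\frac r{2\pi}\sum_{k=1}^{r-1}\frac1k\le\mathbb E\sum_i\sum_{k\ne0}|\widehat{G_{ii}}(k)|\le CrK.$$
Therefore $K\ge c\log r$. □
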